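# On the existence of uniformly most powerful tests for discretely observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a simple null hypothesis on a diffusion observed at $n\ge9$ equidistant times, and ask when one test is most powerful against two or more alternatives. The models are ergodic and reversible, with real analytic coefficients. In dimension one reversibility is automatic and the state space is any open interval. In higher dimension the null diffusion matrix is assumed bounded and uniformly elliptic on $\mathbb R^d$.

Under these conditions we prove a dichotomy. In the first case such a test exists for at most finitely many sampling steps in each bounded interval, whatever the level and the sample size. In the second case, after a change of variables, the parameter acts only on independent Ornstein–Uhlenbeck coordinates, leaves their speeds of mean reversion unchanged, and moves along a ray in the natural parameters. An explicit test is then uniformly most powerful for every step, sample size and level. Examples show that the conclusion can fail without ergodicity or without reversibility.

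## 1 Introduction

Diffusion models evolve in continuous time but are recorded at discrete instants, and their transition densities are seldom explicit. Tests are therefore built on approximate likelihoods and compared asymptotically. Many tests then share the same limiting power, and one would like to know whether, for a given sample, any test is the best.

Let $X$ solve $\mathrm dX_t=b(\theta,X_t)\mathrm dt+\sigma(\theta,X_t)\mathrm dW_t$ and be observed at the times $\Delta,2\Delta,\dots,n\Delta$. We study the problem
$$H_0:\theta=\theta_0\qquad\text{versus}\qquad H_1:\theta\in\Theta_1 .$$
The set $\Theta_1$ is arbitrary. It may be one-sided, or consist of only two points.

De Gregorio and Iacus (2013) introduced a family of asymptotically equivalent tests based on empirical $\phi$-divergences. Their simulations indicate that no member of the family is uniformly most powerful (UMP), and that the quasi-likelihood ratio test is not UMP either. The lack of a UMP test motivates the further statistic of De Gregorio and Iacus (2018). Kitagawa and Uchida (2014) studied tests of likelihood ratio, Wald and Rao type. Ogihara and Ueno (2025) proved asymptotic optimality of quasi-likelihood ratio tests within an invariant class. These results do not say when an exact optimum exists.

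For independent observations, Pfanzagl (1968) showed that UMP tests for all sample sizes require a one-parameter exponential family. The exponential families of location and scale type were determined by Dynkin (1951) and Ferguson (1962). For continuously observed diffusions, curved exponential families are plentiful (Küchler and Sørensen, 1997). Under discrete sampling one has to decide which generators have transition densities in a one-parameter exponential family. We know of no earlier answer.

This paper answers the question for ergodic reversible diffusions with analytic coefficients, under a standard ellipticity condition when $d\ge2$. Theorem 4.1 shows that if three such models lie in a one-parameter exponential family for infinitely many $\Delta$ in a bounded interval, then they differ only through Ornstein–Uhlenbeck coordinates. Theorem 4.2 deduces a necessary and sufficient condition for UMP tests. Outside that class, in every design with $\Delta_n\to0$, no test whatever is UMP for large $n$. For the Cox–Ingersoll–Ross model, for example, this holds against any two fixed distinct ergodic alternatives.

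The first step of the proof is a Markov version of Pfanzagl's theorem which needs only one level and one sample size. We then use the small-time expansion of the log-density, familiar in statistics from Aït-Sahalia (2008). The expansion alone is not enough, because some non-Gaussian models satisfy the required identities to every order. The difficulty is related to Dowker's (1970) question of when the semiclassical propagator is exact. We overcome it by global arguments. One uses Molchanov's (1975) midpoint representation. Another is a mean value argument, similar in spirit to the proof by Ranjan and Shah (2002) that harmonic manifolds of polynomial growth are flat.

Section 2 fixes the notation and the assumptions. Section 3 contains the lemmas from which the main theorems are derived in Section 4. Section 5 treats the usual parametric models. Section 6 discusses what happens outside our assumptions and what remains open. Auxiliary facts on heat kernels and geodesics are gathered in the Appendix.

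## 2 Notation and basic assumptions

Let $\Theta=\{\theta_0\}\cup\Theta_1$, where $\Theta_1$ has at least two elements and $\theta_0\notin\Theta_1$. The process starts from a fixed point $x_0$ of an open set $E\subset\mathbb R^d$. Put $\Sigma=\sigma\sigma'$. We assume throughout:

- $\mathcal A_1$. For every $\theta$, the functions $b(\theta,\cdot)$ and $\Sigma(\theta,\cdot)$ are real analytic on $E$, and $\Sigma$ is positive definite.
- $\mathcal A_2$. For every $\theta$, the process never leaves $E$ and is reversible with respect to a probability density $m_\theta$.
- $\mathcal A_3$. Distinct parameters give distinct pairs $(b,\Sigma)$.
- $\mathcal A_4$. Either $d=1$ and $E$ is an open interval, or $E=\mathbb R^d$ and $C^{-1}\mathrm{Id}\le\Sigma(\theta_0,x)\le C\,\mathrm{Id}$ for all $x$.

For $d=1$, $\mathcal A_2$ is just positive recurrence. The bound in $\mathcal A_4$ is customary (Gobet, 2002). No growth condition is placed on the drift.

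We use the following notation.

- The transition density is $p^\theta_t(x,y)$, and $\ell_\theta=\log(p_\Delta^\theta/p_\Delta^{\theta_0})$.
- $\mathcal U$ is the set of $\Delta>0$ for which a UMP test exists for some $n\ge9$, some $x_0$ and some level $\alpha\in(0,1)$. Randomized tests are allowed.
- $F\equiv G$ means that $F-G$ does not depend on the space variables. For formal series in $t$ this is understood term by term.
- Each model defines the Riemannian metric $g=\Sigma^{-1}$, with distance $\rho$, volume $\mathrm{vol}$, covariant derivative $\nabla$ and Laplacian $\mathcal D$. With $R$ the curvature tensor, $R_v=R(\cdot,v)v$.
- We write $m\,\mathrm dx=\psi^2\mathrm{vol}$ and $V=\mathcal D\psi/(2\psi)$. The generator is $\frac12\mathcal D+\nabla\log\psi\cdot\nabla$, so $(g,m)$ determines the model. By Girsanov's theorem,
$$p_t(x,y)\,\mathrm dy=\frac{\psi(y)}{\psi(x)}K_t(x,y)\,\mathrm{vol}(\mathrm dy),\tag{2.1}$$
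where $K_t$ is the symmetric Feynman–Kac kernel of $\frac12\mathcal D-V$, with killing on leaving $E$.
- For $x$ near $y$, $\gamma$ is the short geodesic with $\gamma_0=y$ and $\gamma_1=x$, and $\overline F=\int_0^1F(\gamma_\tau)\mathrm d\tau$.
- The symmetric function $\varphi(x,y)$ is the Jacobian of $\exp_y$ at $\exp_y^{-1}x$, raised to the power $-1/2$.

Operators applied to functions of $(x,y)$ act on $x$.

## 3 Preliminary results

**Lemma 3.1.** *Let $n\ge9$ and $\alpha\in(0,1)$. If one test is most powerful at level $\alpha$ against two alternatives $\theta_1,\theta_2$, then $\ell_{\theta_2}\equiv\kappa\,\ell_{\theta_1}$ for some $\kappa>0$.*

*Proof.* Write $\ell_j=\ell_{\theta_j}$ and $L_j=\sum_{k=1}^n\ell_j(x_{k-1},x_k)$. These functions are analytic by Lemma 7.1(a). Put
$$G_j(x,y,z)=\partial_y[\ell_j(x,y)+\ell_j(y,z)].$$
A function $G$ of this form vanishes identically exactly when the corresponding $\ell$ satisfies $\ell\equiv f(y)-f(x)$ for some $f$.

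This cannot happen for $\ell_j$. If it did, the kernels $\sqrt{p_\Delta(x,y)p_\Delta(y,x)}$ of $\theta_j$ and $\theta_0$ would be proportional. They define self-adjoint operators of norm one on $L^2(\mathrm dx)$, so they would be equal. These operators determine the generator and the top eigenfunction $\sqrt m$, hence $(g,m)$. This contradicts $\mathcal A_3$.

In particular the level sets of $L_j$ are negligible. By the Neyman–Pearson lemma there are $c_1,c_2$ such that the sets $\{L_j>c_j\}$ agree almost everywhere and have null probability $\alpha$. Hence $(L_1-c_1)(L_2-c_2)\ge0$ everywhere. The set $\{L_1=c_1,\,L_2=c_2\}$ is therefore the zero set of $L_1+L_2-c_1-c_2$, an analytic function that takes both signs. This analytic set disconnects $E^n$, so it contains a piece $H$ of a smooth hypersurface.

Shrink $H$ so that the $x_k$-component of its normal does not vanish, for some $k$. As $n\ge9$, there are two disjoint triples of consecutive indices in $\{1,\dots,n\}\setminus\{k\}$. The projection of $H$ on these six variables contains a product $O\times O'$ of open sets on both of which $G_1\ne0$.

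At a point of $H$ above $O\times O'$, both $\mathrm dL_1\neq0$ and $\mathrm dL_2$ are normal to $H$. Thus $\mathrm dL_2=\kappa\,\mathrm dL_1$, and $G_2=\kappa G_1$ at both triples with the same $\kappa$. This number is a function of either triple alone, so it is constant. By analyticity $G_2=\kappa G_1$ everywhere, that is, $\ell_2-\kappa\ell_1\equiv f(y)-f(x)$.

It follows that $f(x_n)$ is constant on $H$. Above $O\times O'$ the normal has a nonzero component at the middle index of a triple, so $x_n$ fills an open set there. Hence $f$ is constant. Finally $L_2-c_2=\kappa(L_1-c_1)$, and the signs give $\kappa>0$. ∎

For the rest of this section we fix three distinct models, one of which is the null, and label them by superscripts. We assume:

**(R)** For every $t$ in a sequence tending to $0$ there are numbers $c_j(t)$, not all zero and with sum zero, such that $\sum_jc_j(t)\log p^j_t\equiv0$.

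We pass freely to subsequences. For $0<s<1$ put $\delta F=(1-s)F^0-F^s+sF^1$. Let $\delta_t$ be the same expression with coefficients $1-s(t),-1,s(t)$.

**Lemma 3.2.** *The models can be labelled by $j\in\{0,s,1\}$, with $0<s<1$, so that the following hold.*

*(a) There are $s(t)\to s$ with $\delta_t\log\psi\equiv0$ and $\delta_t\log K_t\equiv0$. Unless the three invariant laws coincide, $s(t)=s$.*

*(b) There is a product decomposition $E=M_0\times M_1\times\dots\times M_I$ in which*
$$g^j=\sum_i\lambda_i^jg_i,\qquad\lambda_i^j=1+j\eta_i .$$
*Here $\eta_0=0$, the numbers $\eta_1,\dots,\eta_I$ are distinct and nonzero, and $M_0$ may be a point. If $d\ge2$, the factors are complete.*

*(c) Let subscripts refer to $(M_i,g_i)$, and put $e_i=\delta(1/\lambda_i)>0$ for $i\ge1$. There are functions $U_i$ on $M_i$ and constants $k_i$ such that, near the diagonal,*
$$\big(\tfrac12\mathcal D_i-U_i\big)\varphi_i=k_i\rho_i^2\varphi_i\quad(i\ge1),\qquad\delta V\equiv\sum_{i\ge1}e_iU_i.\tag{3.1}$$
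*If $I\ge1$ then $s(t)-s=O(t^2)$. If $s(t)=s$ then all $k_i$ vanish.*

*Proof.* Normalize $c(t)$ to unit length and let it converge to $c$. The antisymmetric part of (R) gives
$$\sum_jc_j(t)\log m^j\equiv0,\tag{3.2}$$
and Lemma 7.1(b) gives $\sum_jc_j(\rho^j)^2=0$ near the diagonal. If some $c_j$ vanished, the other two models would have the same $g$ and the same $m$. So no $c_j$ vanishes. After relabelling and rescaling, $c(t)=(1-s(t),-1,s(t))$ with $s(t)\to s\in(0,1)$. Relation (3.2) determines $s(t)$ unless the three densities coincide.

We have $\delta\rho^2=0$, hence $g^s=(1-s)g^0+sg^1$. The $g^s$-energy of a path is the corresponding convex combination of its other two energies. The same relation holds between the three minimal energies. Therefore a short $g^s$-geodesic minimizes all three energies. The three metrics thus have the same parametrized geodesics, and so the same Levi-Civita connection.

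Consequently $g^1-g^0$ is parallel, with constant eigenvalues $\eta_i$ relative to $g^0$. For $d\ge2$, all three metrics are comparable to the Euclidean one by $\mathcal A_4$. De Rham's theorem (Kobayashi and Nomizu, 1963, IV.6) then gives (b). For $d=1$ there is a single factor. The three volumes are proportional, so (a) follows from (2.1). The function $\varphi=\prod_i\varphi_i$ is common to the three models.

Now (7.1) gives
$$-\frac{s(t)-s}{2t}\sum_i\eta_i\rho_i^2+t\,\delta_ta_1+O(t^2)\equiv0 .$$
If $I\ge1$, comparison of two pairs $(x,y)$ shows that $s(t)-s=O(t^2)$. We may then assume that $(s(t)-s)/t^2$ has a limit $B$. If $I=0$, put $B=0$. In both cases $\delta a_1\equiv\frac B2\sum_i\eta_i\rho_i^2$. Applying $1+\rho\partial_\rho$ and using (7.2), we obtain
$$\sum_{i\ge1}e_i\frac{\mathcal D_i\varphi_i}{2\varphi_i}(x,y)-\delta V(x)\equiv\frac{3B}2\sum_i\eta_i\rho_i^2 .$$
Let $U_i(x)$ be the value of $\mathcal D_i\varphi_i/(2\varphi_i)$ at $y=x$. Taking $y=x$, and then moving one component of $y$, gives (3.1) with $k_i=3B\eta_i/(2e_i)$. ∎

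The next lemma shows that the volatility can only be rescaled in flat directions.

**Lemma 3.3.** *Let $d\ge2$. Then $M_1,\dots,M_I$ are Euclidean spaces, $\delta V\equiv0$, and $s(t)=s$.*

*Proof.* If $I=0$, the invariant laws cannot all coincide, and Lemma 3.2 gives the claim. Otherwise fix $i\ge1$, and write $N=M_i$, $q=\dim N$ and $\lambda^j=\lambda^j_i$. We drop the subscript $i$ from $\rho,\varphi,\mathcal D,U,k$.

*Step 1: balls in $N$ with a fixed centre have volume of order $r^q$.* Let $N'$ be a product of some of the factors, of dimension $q'\ge2$. It is a Lipschitz retract of $\mathbb R^d$, so it is contractible and noncompact.

By Federer and Fleming (1960), the boundary of a relatively compact domain $A\subset N'$ bounds a chain in $\mathbb R^d$ of mass at most $C|\partial A|^{q'/(q'-1)}$. The retraction maps this chain to $A$, because $N'$ carries no nonzero compactly supported cycle of top dimension. Thus $N'$ satisfies the Euclidean isoperimetric inequality, and its balls have volume at least $cr^{q'}$. For $q'\le1$ this lower bound is clear.

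Apply the bound to $N$ and to the product of the other factors. Since balls of $E$ have volume at most $Cr^d$, the claim follows.

*Step 2: $N$ has no cut points.* Suppose that $x^*$ is a cut point of $y$ in $N$. Let $O$ be a small neighbourhood of the set of midpoints of the minimizing geodesics between them. For $x$ near $x^*$ put
$$h_x(z)=\rho^2(x,z)+\rho^2(z,y)-\tfrac12\rho^2(x,y),$$
$$J_x(\tau)=\Big(\frac2{\pi\tau}\Big)^{q/2}\int_O\varphi(x,z)\varphi(z,y)e^{-h_x(z)/\tau}\,\mathrm{vol}(\mathrm dz).$$
Regard $x,y$ as points of $E$ whose other components agree. Lemma 7.1(b),(c) gives, uniformly in $x$,
$$K^j_t(x,y)=(1+o(1))\,(2\pi t)^{-d/2}e^{-\lambda^j\rho^2/2t}J_x(t/\lambda^j).$$
Compare with a diagonal pair, and use $s(t)-s=O(t^2)$ and $\log J_x(\tau)=O(|\log\tau|)$. Lemma 3.2(a) then yields
$$\delta\log J_x(t/\lambda)\to0\quad\text{uniformly in }x.\tag{3.3}$$

The phase $h_{x^*}$ is analytic and nonnegative. Hence $J_{x^*}(\tau)\sim C\tau^{-a}|\log\tau|^l$ for some $a,l$ and $C>0$ (Arnold et al., 1988, Section 7). Since $\delta\log\lambda\ne0$, (3.3) forces $a=0$.

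If the endpoints were conjugate along some minimizing geodesic, the Hessian of $h_{x^*}$ would be degenerate at its midpoint (Barilari et al., 2012). The set $\{h_{x^*}\le\tau\}$ would then have volume at least $c\tau^{(q-1)/2+1/3}$, giving $a\ge1/6$. So there are finitely many minimizing geodesics, none of them conjugate, and there are at least two.

Their velocities $v_l$ at $x^*$ are distinct. Take $x=\exp_{x^*}(t\zeta)$, where the numbers $\langle v_l,\zeta\rangle$ are not all equal. Laplace's method gives
$$J_x(t/\lambda)\to\sum_lA_le^{-\lambda\beta_l},\qquad\beta_l=\langle v_l,\zeta\rangle-\min_{l'}\langle v_{l'},\zeta\rangle,$$
with $A_l>0$ independent of $\lambda$. The limit is strictly log-convex in $\lambda$, which contradicts (3.3).

Thus every $\exp_y$ is a diffeomorphism, and (3.1) holds on $N\times N$ by analyticity. Write $\varphi_y=\varphi(\cdot,y)$. For a radial function $F$ on $\mathbb R^q$, polar coordinates about $y$ give
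$$\big(\tfrac12\mathcal D-U\big)\big(\varphi_yF(\rho)\big)=\varphi_y\big(\tfrac12\mathcal D_{\mathbb R^q}+kr^2\big)F,\qquad\int_N\varphi_y^2F(\rho)\,\mathrm{vol}=\int_{\mathbb R^q}F.\tag{3.4}$$

*Step 3: $k=0$.* Suppose $k<0$ and put $\omega^2=-2k$. By (3.4), the functions $\varphi_ye^{-\omega\rho^2/2}$ are positive square integrable eigenfunctions of $\frac12\mathcal D-U$, with an eigenvalue independent of $y$. The ratio of two of them is a positive harmonic function on a complete weighted manifold of finite volume, hence constant.

So the symmetric kernel $\varphi e^{-\omega\rho^2/2}$ has rank one. It equals $1$ on the diagonal, hence everywhere. Then $N$ has finite volume, contrary to Step 1.

Suppose $k>0$. By Lemma 3.2 the three functions $\psi^j$ are proportional to one function $\psi$, and (3.1) becomes
$$\sum_{l\ge1}e_l\big(\tfrac12\mathcal D_l-U_l\big)\psi=C\psi.\tag{3.5}$$
A positive solution makes the quadratic form of this operator bounded above on test functions. Testing on products, the same is true of $\frac12\mathcal D-U$ on $N$. This contradicts (3.4), because $\frac12\mathcal D_{\mathbb R^q}+kr^2$ is unbounded above.

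*Step 4: $N$ is flat.* Let $f$ solve $(\frac12\mathcal D-U)f=0$. By (3.4), the Euclidean spherical means of $(f/\varphi_y)\circ\exp_y$ form a radial harmonic function, which is constant. Let $v_q$ be the volume of the Euclidean unit ball, and put
$$\langle f,f'\rangle_r=(v_qr^q)^{-1}\int_{B(y,r)}ff'\,\mathrm{vol}.$$
Then $\langle f,\varphi_y\rangle_r=f(y)$. Moreover $\|\varphi_y\|_r=1$, and $\|\varphi_x\|_r\to1$ as $r\to\infty$, by (3.4) and inclusion of balls. Taking $f=\varphi_x$ gives $\varphi\le1$.

So $\varphi_y$ is maximal at $y$, and $U(y)\le0$. Every $\varphi_x$ is therefore a bounded superharmonic function.

Regard $\varphi_x$ as a function on $\mathbb R^d$, where the Laplacian of $g^0$ is uniformly elliptic. Apply the weak Harnack inequality (Gilbarg and Trudinger, 2001, Theorem 8.18) to $\varphi_x-\inf\varphi_x$. It shows that the averages of this function over large balls tend to $0$. By Step 1, $\|\varphi_x-\inf\varphi_x\|_r\to0$.

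Thus $\varphi_x$ and $\varphi_y$ are both asymptotically positive constants of unit norm, and
$$\varphi(x,y)=\lim_{r\to\infty}\langle\varphi_x,\varphi_y\rangle_r=1.$$
Hence $N$ is Ricci flat and its balls have Euclidean volume. By the equality case of Bishop's inequality, $N$ is Euclidean.

Now all $U_i$ vanish, so $\delta V\equiv0$. If the invariant laws coincided, (3.5) would give a square integrable eigenfunction of a constant coefficient Laplacian on a Euclidean space. This is impossible, so $s(t)=s$. ∎

We next extract local identities. Assume for the moment that $s(t)=s$, that $\delta V\equiv0$, and that $M_1,\dots,M_I$ are flat. Denote their Euclidean coordinates by $z=(z_1,\dots,z_I)$.

The formal series (7.1) then satisfy $\delta u\equiv0$. So we can write
$$u^j\equiv u+jS,\qquad V^j\equiv V+jW .$$
Put $e_0=s(1-s)$, $A_i=u-S/\eta_i$ and $P_i=V-W/\eta_i$, and let
$$w=\big(\sqrt{e_0}\,\nabla_0W,\ \sqrt{e_1}\,\nabla_1P_1,\dots,\sqrt{e_I}\,\nabla_IP_I\big).$$

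**Lemma 3.4.** *Under these conditions,*
$$e_0|\nabla_0S|^2+\sum_{i\ge1}e_i\big(\mathcal D_iA_i+|\nabla_iA_i|^2\big)\equiv0,\tag{3.6}$$
$$\sum_{i\ge1}e_i\mathcal D_iP_i\equiv0,\tag{3.7}$$
$$e_0|\nabla_0\overline W|^2+\sum_{i\ge1}e_i|\nabla_i\overline{P_i}|^2+\delta\Big(\sum_{i\ge1}\lambda_i^{-1}\mathcal D_ia_2\Big)\equiv0.\tag{3.8}$$
*Along every straight line in the variable $z$, with the $M_0$-component fixed,*
$$3\langle w,w''\rangle=4|w'|^2,\qquad10|w|^2-G\ \text{is constant},\tag{3.9}$$
*where $G=\delta\big(\sum_{i\ge1}\lambda_i^{-1}\mathcal D_i\mathcal DV\big)$, and $\mathcal DV$ is formed in the $j$-th model.*

*Proof.* Apply $\delta$ to the equations $\partial_tu^j=\frac12\mathcal D^ju^j+\frac12|\nabla u^j|^2-V^j$. On the factor $M_i$, $i\ge1$, use $u^j\equiv A_i+\lambda_i^jS/\eta_i$. Since $\delta$ annihilates functions affine in $j$, we obtain (3.6).

By (7.2),
$$\nabla_0S=-t\nabla_0\overline W+O(t^2),\qquad\nabla_iA_i=-t\nabla_i\overline{P_i}+O(t^2).$$
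The terms of order $t$ on the diagonal give (3.7), and the terms of order $t^2$ give (3.8).

Now let $x$ and $y$ have the same $M_0$-component. By (7.2),
$$a_2^j=-\tfrac12\int_0^1\tau(1-\tau)\,\mathcal D^jV^j(\gamma_\tau)\,\mathrm d\tau$$
plus a function of that component. Thus (3.8) reads
$$\Big|\int_0^12\tau\,w(\gamma_\tau)\mathrm d\tau\Big|^2=\int_0^120\tau^3(1-\tau)\Big(\frac{G}{10}+C\Big)(\gamma_\tau)\,\mathrm d\tau .$$
Taking $x=y$ gives $G/10+C=|w|^2$.

Both weights are probability densities with mean $2/3$. Their variances are $1/18$ and $2/63$. Expanding to second order about $\gamma_{2/3}$ g=gives
$$\tfrac1{18}\langle w,w''\rangle=\tfrac2{63}\big(\langle w,w''\rangle+|w'|^2\big),$$
which is (3.9). ∎

**Lemma 3.5.** *Let $d=1$. Then the metrics are complete, $\delta V\equiv0$, and $s(t)=s$.*

*Proof.* Use arclength for $g^0$, so that $E$ becomes an interval $\Omega$. Here $\varphi=1$, and (3.1) gives $\delta V\equiv0$.

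Suppose first that the metrics coincide. Then $s(t)=s$ and $\log\psi^j\equiv f+jh$, with $h$ not constant. The relation $\delta V\equiv0$ says that $h'$ is constant, so $W\equiv h'f'$. By (3.8), $W$ is affine. Thus the drift $f'$ is affine, and the process would reach a finite endpoint with positive probability. Hence $\Omega=\mathbb R$.

Suppose next that the metrics are $\lambda^j\mathrm dz^2$ with distinct $\lambda^j$. If the invariant laws coincide, then $V^j=\psi''/(2\lambda^j\psi)$, and $\delta V\equiv0$ makes every $V^j$ constant.

Otherwise $s(t)=s$. By (3.7) $w''=0$, and by (3.9) $w$ and $G$ are constant. Hence $V^j\equiv\lambda^jQ+P_1$, with $P_1$ affine and $Q''''$ constant. Write $\log\psi^j\equiv f+\lambda^jh$. The functions $\lambda,1,1/\lambda$ are linearly independent on three points, so comparison of coefficients in $V^j$ gives
$$Q\equiv\tfrac12|\nabla h|^2.\tag{3.10}$$

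In both cases the $V^j$ are polynomials, bounded below on $\Omega$ by affine functions. Suppose that $\Omega$ has a finite endpoint, say its left endpoint is $0$. The Feynman–Kac formula and the reflection principle give
$$\sqrt{2\pi t}\;K_t^j(\sqrt t,\sqrt t)\to1-e^{-2\lambda^j}.$$
Then $\delta\log(1-e^{-2\lambda})=0$, which contradicts strict concavity. So $\Omega=\mathbb R$.

Finally, $\psi''=C\psi$ has no nonzero solution in $L^2(\mathbb R)$. The invariant laws therefore differ, and $s(t)=s$. ∎

From now on, in every dimension, $M_0$ is complete, the other factors are Euclidean spaces, and Lemma 3.4 applies.

**Lemma 3.6.** *There are functions $V^\circ,W^\circ$ on $M_0$, constant vectors $\beta_i$, and polynomials $Q_i$ of degree at most two, such that*
$$V^j\equiv V^\circ+jW^\circ+\sum_{i\ge1}\big(\lambda_i^jQ_i(z_i)+\beta_i\cdot z_i\big).\tag{3.11}$$
*Moreover $\nabla W^\circ$ is parallel.*

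*Proof.* Along a line in the variable $z$, put $F=1+|w|^2$. By (3.9), $F''=\frac{14}3|w'|^2$, so $FF''\ge\frac76(F')^2$. Thus $F^{-1/6}$ is positive and concave on $\mathbb R$, hence constant, and $w'=0$. So $w$ and $G$ do not depend on $z$.

It follows that $W=W^\circ+\widetilde W(z)$, and that $\nabla_iP_i=\beta_i$ is a function on $M_0$. Therefore
$$V=V^\circ+\sum_i\beta_i\cdot z_i+\widetilde V(z),\qquad\nabla_i\widetilde V=\nabla_i\widetilde W/\eta_i .$$
As the $\eta_i$ are distinct, $\nabla_i\nabla_l\widetilde W=0$ for $i\ne l$. This gives (3.11), with functions $\beta_i$ and $Q_i$ still to be identified.

The linear recursion (7.2) preserves the class of functions affine in $z$, and the class of functions of $z$ alone. Hence the last term of (3.8) does not depend on the $M_0$-components. For pairs with the same $z$, (3.8) becomes
$$e_0|\nabla\overline{W^\circ}|^2+\sum_{i\ge1}e_i\Big|\int_0^1\tau\beta_i(\gamma_\tau)\mathrm d\tau\Big|^2\equiv0 .$$
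By Lemma 7.2, $\nabla W^\circ$ is parallel and the $\beta_i$ are constant.

The potentials now separate over the factors. So do the series $u^j$, and by Lemma 7.1(d) the functions $\log\psi^j$. Fix $i\ge1$ and drop it from the notation.

As in (3.10), $Q$ is bounded below. Since $G$ does not depend on $z$, $\mathcal D^2Q$ is constant. By Pizzetti's mean value formula, the averages of $Q$ over balls of radius $r$ are $O(r^4)$, and so are those of $|Q|$. Thus $Q$ is a tempered solution of $\mathcal D^3Q=0$, hence a polynomial, of degree at most four.

To exclude degree four, recall that $\sum_kt^ka_k^j(z,z)$ is the cumulant expansion of
$$\log\mathbb E\exp\Big(-t\int_0^1V^j\big(z+\sqrt{t/\lambda^j}\,\xi_\tau\big)\mathrm d\tau\Big),$$
where $\xi$ is a standard Brownian bridge. By Wick's formula, a connected pairing of $a$ copies of $V^j$ through $l$ covariances contributes $(-1)^at^{a+l}(\lambda^j)^{-l}$ times the corresponding contraction of derivatives. Its numerical coefficient is positive, because the covariance of the bridge is positive.

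At orders $t^4$ and $t^5$, the only nonzero terms have $(a,l)=(2,2)$, $(2,3)$ or $(3,2)$. Insert $V^j\equiv\lambda^jQ+\beta\cdot z$. Only the powers $\lambda,1,1/\lambda$ occur, and $\delta$ extracts the coefficient of $1/\lambda$. The relation $\delta u\equiv0$ therefore gives $\partial_\beta\mathcal DQ\equiv0$ and
$$C_1|\nabla^3Q|^2+C_2\langle\nabla^2Q,\nabla^2\mathcal DQ\rangle+C_3|\nabla\mathcal DQ|^2-C_4\,\partial_\beta^2Q\equiv0,$$
with all $C_l>0$. The first relation makes $\partial_\beta^2Q$ harmonic. Taking the Laplacian of the second, we get
$$2C_1|\nabla^4Q|^2+(C_2+2C_3)|\nabla^2\mathcal DQ|^2=0 .$$
So $Q$ has degree at most three. Being bounded below, it has degree at most two. ∎

It remains to treat $M_0$, which may be curved.

**Lemma 3.7.** *There is a Riemannian splitting $M_0=\mathbb R^{q_0}\times N$ in which $W^\circ$ is an affine function on $\mathbb R^{q_0}$, and $V^\circ$ is the sum of a polynomial of degree at most two on $\mathbb R^{q_0}$ and a function on $N$.*

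*Proof.* We work on $M_0$ and write $V,W$ for $V^\circ,W^\circ$. Let $\mathcal L=\frac12\mathcal D+\nabla u\cdot\nabla$. The operator $\partial_t-\mathcal L$ sends $t^kF$ to $t^{k-1}(k+\rho\partial_\rho)F$ plus terms of higher order. So every formal power series $F$ has a unique preimage $\mathcal TF$ with no constant term in $t$, and
$$\mathcal T(t^kF)=t^{k+1}\int_0^1\tau^kF(\gamma_\tau)\mathrm d\tau+O(t^{k+2}).\tag{3.12}$$
Note that $F\equiv0$ implies $\mathcal TF\equiv0$.

By (3.6), $|\nabla S|^2\equiv0$. Subtracting the equations for $u^1$ and $u^0$, we may therefore take $S=-\mathcal TW$.

Define $W_0=W$, $w_k=\nabla W_k$ and $W_{k+1}=w_kV$, where vector fields act as derivations. We show by induction that every $w_k$ is parallel. This is known for $k=0$. Suppose it holds for $w_0,\dots,w_k$. For $i\le k$, the field $w_i$ commutes with $\mathcal D$ and $\nabla$, so
$$(\partial_t-\mathcal L)(w_iu)=-W_{i+1},\qquad(\partial_t-\mathcal L)W_i=-w_iu.\tag{3.13}$$

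Introduce a parameter $T$ and polynomials $\pi_i(t)$ defined by
$$\pi_0''=-1,\qquad\pi_{i+1}''=\pi_i,\qquad\pi_i(0)=\pi_i(T)=0 .$$
The polynomial $\pi_k$ is homogeneous of degree $2k+2$ in $(t,T)$. Its version $P$ with $T=1$ has no zero in $(0,1)$. Put
$$\xi=\sum_{i\le k}\pi_iw_i,\qquad\Phi=\xi u+\sum_{i\le k}\pi_i'W_i,\qquad\Psi=\mathcal T(\pi_kW_{k+1}).$$

By (3.13), $(\partial_t-\mathcal L)\Phi=-W-\pi_kW_{k+1}$. Since $w_iu=-(W_i(x)-W_i(y))/t+O(1)$, the value of $\Phi$ at $t=0$ does not depend on $x$. Hence $\nabla S=\nabla\Phi+\nabla\Psi$. With $\Xi=S+\Psi$, this gives
$$|\nabla S|^2=|\nabla\Psi|^2+\langle\nabla\Phi,\nabla\Xi\rangle.\tag{3.14}$$

We have $\Xi=\mathcal TF$ with $F=-W+\pi_kW_{k+1}$. Commuting $\xi$ with $\partial_t-\mathcal L$, a formal version of Cameron–Martin integration by parts, gives
$$(\partial_t-\mathcal L)(\xi\Xi)=\xi F+\langle\nabla\Phi,\nabla\Xi\rangle .$$
The functions $w_iW$ are constant. For $i<k$, so are $w_iW_{k+1}=w_kW_{i+1}$, since parallel fields commute. Thus $\xi F\equiv\pi_k^2\,w_kW_{k+1}$.

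Apply $\mathcal T$ to (3.14) and then set $T=t$, so that $\xi$ vanishes. We obtain
$$\mathcal T|\nabla\Psi|^2\equiv\mathcal T\big(\pi_k^2\,w_kW_{k+1}\big)\qquad\text{at }T=t.$$
The left side starts at order $t^{4k+7}$. The right side starts with $t^{4k+5}\int_0^1P(\tau)^2(w_kW_{k+1})(\gamma_\tau)\mathrm d\tau$. Hence $w_kW_{k+1}$ is constant, and the whole right side is $\equiv0$.

By (3.12), in the notation of Lemma 7.2, the leading coefficient of the left side is
$$\int_0^1\Big|\int_0^\vartheta P(\tau)Y_\vartheta(\tau)^*w_{k+1}(\gamma_\tau)\mathrm d\tau\Big|^2\mathrm d\vartheta .$$
It is constant, so Lemma 7.2 shows that $w_{k+1}$ is parallel. This completes the induction.

The fields $w_k$ span a finite-dimensional space of parallel fields, which splits off a Euclidean factor by de Rham's theorem. Every $W_k$ is an affine function on this factor. Since $w_kV=W_{k+1}$, the derivatives of $V$ along the factor are affine functions on it. The statement follows. ∎

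## 4 The families with a uniformly most powerful test

A family of models containing $\theta_0$ is called an *Ornstein–Uhlenbeck line* if there exist:

- an analytic diffeomorphism $x\mapsto(z,\zeta)$ of $E$ onto $\mathbb R^q\times N$, where $N$ is a manifold or a point;
- constants $\omega_i>0$ and $\mu_i,\nu_i\in\mathbb R$;
- numbers $\kappa(\theta)$, with $\kappa(\theta_0)=0$ and $1+\kappa(\theta)\mu_i>0$;

with the following property. Under every $\theta$ of the family, $Z=z(X)$ is independent of $\zeta(X)$, the law of $\zeta(X)$ does not depend on $\theta$, and
$$\mathrm dZ^i_t=\Big(-\omega_iZ^i_t+\frac{\kappa(\theta)\nu_i}{1+\kappa(\theta)\mu_i}\Big)\mathrm dt+\frac{\mathrm dB^i_t}{\sqrt{1+\kappa(\theta)\mu_i}},\qquad i=1,\dots,q,\tag{4.1}$$
with independent Brownian motions $B^i$. The line is called a *ray* if $\kappa(\theta)>0$ for every $\theta\ne\theta_0$.

**Theorem 4.1.** *Assume $\mathcal A_1$–$\mathcal A_4$, and let $\theta_1,\theta_2$ be distinct alternatives. Suppose that $1,\ell_{\theta_1},\ell_{\theta_2}$ are linearly dependent for infinitely many $\Delta$ in a bounded interval. Then $\{\theta_0,\theta_1,\theta_2\}$ is an Ornstein–Uhlenbeck line.*

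*Proof.* Linear dependence means that certain $3\times3$ determinants vanish. They are analytic in $\Delta>0$ by Lemma 7.1(a). So either the given steps accumulate at $0$, or dependence holds for every $\Delta$. In both cases (R) holds.

Apply Lemmas 3.6 and 3.7, and diagonalize the quadratic forms in each Euclidean factor. We obtain $E=\mathbb R^q\times N$. On $N$ the three models have the same metric and, up to constants, the same potential. On each Euclidean coordinate the metric is $\lambda^j\mathrm dz^2$, with $\lambda^j$ affine in $j$. The potential there is $\lambda^jCz^2$ plus an affine function, with $C$ independent of $j$.

By Lemma 7.1(d), each $\psi^j$ is a product of positive square integrable eigenfunctions. Its factor on $N$ is the same for all $j$, up to a constant. The components of the process are therefore independent, and the law of the $N$-component is common to the three models.

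On a Euclidean coordinate, the existence of a positive eigenfunction makes the Schrödinger operator bounded below. So either $C>0$ or the potential is constant, and square integrability excludes the second case. Writing $C=\omega^2/2$, the factor of $\psi^j$ is the ground state $\exp\{-\lambda^j\omega(z-a^j)^2/2\}$, for some $a^j$. This coordinate solves
$$\mathrm dZ=-\omega(Z-a^j)\mathrm dt+(\lambda^j)^{-1/2}\mathrm dB .$$

Since $\delta\log\psi\equiv0$, the number $\lambda^ja^j$ is affine in $j$. Shift and rescale each coordinate so that the null has $a=0$ and $\lambda=1$. Let $\kappa$ be $j$ minus the label of the null. This gives (4.1). ∎

**Theorem 4.2.** *Assume $\mathcal A_1$–$\mathcal A_4$, and let $\Theta_1$ have at least two elements. The following are equivalent.*

*(i) The set $\mathcal U$ has infinitely many points in some bounded interval.*

*(ii) A UMP test exists for every $\Delta>0$, $n\ge1$, $x_0\in E$ and $\alpha\in(0,1)$.*

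*(iii) The family $\Theta$ is an Ornstein–Uhlenbeck ray.*

*In this case put $\varepsilon_{ik}=Z^i_{k\Delta}-e^{-\omega_i\Delta}Z^i_{(k-1)\Delta}$. The UMP test rejects for large values of*
$$T_n=\sum_{k=1}^n\sum_{i=1}^q\Big(\frac{2\nu_i}{1+e^{-\omega_i\Delta}}\,\varepsilon_{ik}-\frac{\mu_i\omega_i}{1-e^{-2\omega_i\Delta}}\,\varepsilon_{ik}^2\Big).$$

*Proof.* On an Ornstein–Uhlenbeck line, the $\varepsilon_{ik}$ are independent Gaussian variables. Their means and variances are
$$\frac{\kappa\nu_i(1-e^{-\omega_i\Delta})}{\omega_i(1+\kappa\mu_i)}\qquad\text{and}\qquad\frac{1-e^{-2\omega_i\Delta}}{2\omega_i(1+\kappa\mu_i)} .$$
So the log-likelihood ratio of $\theta$ to $\theta_0$ equals $\kappa(\theta)T_n$ plus a constant. By the Neyman–Pearson lemma, (iii) implies (ii) with the stated test. Clearly (ii) implies (i).

Assume (i), and fix two alternatives $\theta_1,\theta_2$. By Lemma 3.1 and Theorem 4.1, they form an Ornstein–Uhlenbeck line with $\theta_0$. The likelihood formula above and the sign in Lemma 3.1 show that $\kappa(\theta_1)$ and $\kappa(\theta_2)$ have the same sign. We may take both positive.

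Let $\theta$ be any other alternative. The same argument applies to $\theta_0,\theta_1,\theta$. Along a line, $g$ is affine in $\kappa$, and so is $\log m$ up to constants. Hence, for some $c>0$,
$$g_\theta-g_{\theta_0}=c\,(g_{\theta_1}-g_{\theta_0}),\qquad\log\frac{m_\theta}{m_{\theta_0}}\equiv c\log\frac{m_{\theta_1}}{m_{\theta_0}} .$$
Since $(g,m)$ determines the model, $\theta$ satisfies (4.1) in the coordinates already found, with $\kappa(\theta)=c\,\kappa(\theta_1)>0$. ∎

In particular, suppose that $\Theta$ is not an Ornstein–Uhlenbeck ray and that $\Delta_n\to0$. Then for all large $n$ there is no UMP test at any level. No condition on $n\Delta_n$ or $n\Delta_n^2$ is needed.

## 5 Analysis of the usual models

We first consider the two-sided problem.

**Corollary 5.1.** *Assume $\mathcal A_1$–$\mathcal A_4$. Let $\Theta$ be open in $\mathbb R^k$, and let $b$ and $\Sigma$ be continuous in $\theta$ at each $x$. For the alternative $\theta\ne\theta_0$, the set $\mathcal U$ is finite in every bounded interval.*

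*Proof.* Otherwise $\Theta$ is a ray. By (4.1), $\kappa$ can be read continuously from the coefficients at one point, and it is injective by $\mathcal A_3$. On a segment through $\theta_0$ it therefore takes both signs, a contradiction. ∎

For scalar diffusions, the null model alone usually excludes every composite alternative, including one-sided ones.

**Corollary 5.2.** *Assume $\mathcal A_1$–$\mathcal A_3$ and $d=1$, with $E$ an open interval. Write $b_0,\sigma_0>0$ for the null coefficients and put $z(x)=\int^x\mathrm du/\sigma_0(u)$. The set $\mathcal U$ is finite in every bounded interval unless $z$ maps $E$ onto $\mathbb R$ and $b_0/\sigma_0-\sigma_0'/2$ is a strictly decreasing affine function of $z$.*

*Proof.* In (4.1) the null has unit volatility, so the coordinate is $\pm z$ up to a shift. Itô's formula gives its drift. ∎

The three scalar models simulated by De Gregorio and Iacus (2013) have drift $a_1-a_2x$, where we take $a_1,a_2>0$. In each statement below, nonexistence is understood up to finitely many steps in each bounded interval.

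- **Cox–Ingersoll–Ross model**, with volatility $\sigma\sqrt x$ and $2a_1\ge\sigma^2$. The range of $z$ is a half-line. No test is most powerful against two distinct alternatives.
- **Mean-reverting geometric model**, with volatility $\sigma x$. The transformed drift contains an exponential term. Again no test is most powerful against two distinct alternatives.
- **Ornstein–Uhlenbeck model**, with constant volatility $\sigma$. A UMP test exists exactly when all alternatives have the null value of $a_2$, and their pairs $(1/\sigma^2,\,a_1/\sigma^2)$ lie on a half-line starting at the null pair. In particular, one-sided hypotheses on the speed $a_2$ admit no UMP test.

Thus the absence of a best test in these models is not peculiar to the $\phi$-divergence family. It persists in the class of all tests, even when the exact likelihood is available.

## 6 Extension to other classes of diffusion processes

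The bound in $\mathcal A_4$ was used only to obtain completeness and in Lemma 3.3. If $\Sigma$ does not depend on $\theta$, then $I=0$. Both theorems then hold on any simply connected $E$ on which $\Sigma^{-1}$ is complete.

*Ergodicity cannot be dropped*, even for $d=1$. Consider the time changes of the Beneš (1981) process,
$$\mathrm dX=\theta\tanh X\,\mathrm dt+\sqrt\theta\,\mathrm dW .$$
The transition density is the $N(x,\theta\Delta)$ density multiplied by $e^{-\theta\Delta/2}\cosh y/\cosh x$. So the sum of squared increments gives a UMP test against $\theta>\theta_0$.

*Curvature produces further exceptions* when both ergodicity and $\mathcal A_4$ are dropped. Brownian motion with speed $\theta$ on three-dimensional hyperbolic space has the transition density
$$(2\pi\theta\Delta)^{-3/2}\frac{\rho}{\sinh\rho}\exp\Big(-\frac{\theta\Delta}2-\frac{\rho^2}{2\theta\Delta}\Big)$$
(Grigor'yan, 2009). The sum of squared hyperbolic distances between successive observations therefore gives a one-sided UMP test. This shows that flatness in Lemma 3.3 cannot follow from local identities alone.

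*Reversibility cannot be dropped either.* The models $\mathrm dX=(AX+\theta v)\mathrm dt+\mathrm dW$ admit one-sided UMP tests for every stable matrix $A$. This includes planar spirals, which have no decomposition of the form (4.1).

We have not classified the nonreversible models. We also do not know whether the exceptional steps allowed by Theorem 4.2 ever occur. Finally, our results concern exact optimality and give no bound on the size of the unavoidable loss of power.

## 7 Appendix

**Lemma 7.1.** *Assume $\mathcal A_1$ and $\mathcal A_2$.*

*(a) The density $p_t(x,y)$ is positive. It is analytic in $(x,y)$ for fixed $t$, and analytic in $t>0$ for fixed $(x,y)$.*

*(b) As $t\to0$, $\log K_t$ has the asymptotic expansion*
$$u=-\frac d2\log(2\pi t)-\frac{\rho^2}{2t}+\log\varphi+\sum_{k\ge1}t^ka_k(x,y).\tag{7.1}$$
*The expansion is locally uniform near the diagonal, and off the cut locus if $g$ is complete. The series formally solves $\partial_tu=\frac12\mathcal Du+\frac12|\nabla u|^2-V$. In particular,*
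$$(1+\rho\partial_\rho)a_1=\frac{\mathcal D\varphi}{2\varphi}-V,\qquad(2+\rho\partial_\rho)a_2=\tfrac12\mathcal Da_1+\nabla\log\varphi\cdot\nabla a_1,\tag{7.2}$$
*where $(k+\rho\partial_\rho)^{-1}F=\int_0^1\tau^{k-1}F(\gamma_\tau)\mathrm d\tau$.*

*(c) Let $g$ be complete, and let $O$ be a neighbourhood of the set of midpoints of minimizing geodesics from $y$ to $x^*$. Uniformly for $x$ near $x^*$,*
$$K_t(x,y)=(1+o(1))\int_OK_{t/2}(x,z)K_{t/2}(z,y)\,\mathrm{vol}(\mathrm dz).$$

*(d) Suppose that $g$ is a product metric and $V$ is a sum of functions on the factors. Then $\psi$ is a product of functions on the factors. Each of them is determined, up to a constant multiple, by the metric and the potential of its factor, the potential being taken modulo constants.*

*Proof.* (a) Positivity is standard. The density solves a parabolic equation in the pair $(x,y)$, obtained by averaging the backward and forward equations. Its coefficients are analytic, which gives analyticity in space (Eidelman, 1969). Analyticity in time follows from the spectral theorem.

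(b) This is the Minakshisundaram–Pleijel expansion. See Molchanov (1975) and Azencott (1984), and Barilari et al. (2012) for complete manifolds with a general smooth volume.

(c) This is Molchanov's representation. For $z\notin O$ and $x$ near $x^*$, we have $\rho^2(x,z)+\rho^2(z,y)\ge\frac12\rho^2(x,y)+c$ with $c>0$. For every $\epsilon>0$ and $t\le1$, locally uniformly in $x$,
$$\int K_t(x,z)^2e^{(1-\epsilon)\rho^2(x,z)/t}\,\mathrm{vol}(\mathrm dz)\le C_\epsilon t^{-d/2}$$
(Grigor'yan, 2009, Chapter 15). By the Cauchy–Schwarz inequality, the Chapman–Kolmogorov integral outside $O$ is at most
$$Ct^{-d/2}\exp\{-(1-\epsilon)(\tfrac12\rho^2+c)/t\}.$$
Midpoints lie off the cut loci of both endpoints. So by (b) the integral over $O$ is at least $c't^{-d/2}e^{-\rho^2/2t}$. It suffices to take $\epsilon$ small.

(d) By the Feynman–Kac formula, $K_t$ is the product of the kernels of the factors. By the spectral theorem and ergodicity, $K_t(x,x)\to\psi(x)^2$ as $t\to\infty$. Ratios of diagonal values give both claims. ∎

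For $0<\vartheta\le1$, let $Y_\vartheta(\tau)$ map a tangent vector at $\gamma_\vartheta$ to the value at $\gamma_\tau$ of the Jacobi field that vanishes at $\gamma_0$ and equals that vector at $\gamma_\vartheta$. Thus $\nabla\overline F=\int_0^1Y_1(\tau)^*\nabla F(\gamma_\tau)\mathrm d\tau$.

**Lemma 7.2.** *On a complete manifold, let $w$ be a smooth gradient field and $\beta$ a smooth function with values in a Euclidean space. Let $P$ be continuous on $[0,1]$, with no zero in $(0,1)$. Put*
$$H_\vartheta=\Big|\int_0^\vartheta P(\tau)Y_\vartheta(\tau)^*w(\gamma_\tau)\mathrm d\tau\Big|^2+\Big|\int_0^\vartheta P(\tau)\frac\tau\vartheta\beta(\gamma_\tau)\mathrm d\tau\Big|^2 .$$
*Suppose that $H_1$, or $\int_0^1H_\vartheta\,\mathrm d\vartheta$, has the same value for all short geodesics. Then $w$ is parallel and $\beta$ is constant.*

*Proof.* Constant geodesics show that $C=|w|^2+|\beta|^2$ is constant. For a geodesic with velocity $v$, in a parallel frame,
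$$Y_\vartheta(\tau)=\frac\tau\vartheta\Big(\mathrm{Id}+\frac{\vartheta^2-\tau^2}6R_v\Big)+O(|v|^3).$$
Let $c_\vartheta=\int_0^\vartheta P(\tau)\tau\,\mathrm d\tau/\vartheta$. Let $\Pi_\vartheta$ be the probability on $(0,\vartheta)$ with density proportional to $\tau P(\tau)$. Then
$$\frac{H_\vartheta}{c_\vartheta^2}=C-\mathrm{Var}(\Pi_\vartheta)\big(|\nabla_vw|^2+|v\beta|^2\big)+\frac13\langle R_vw,w\rangle\int(\vartheta^2-\tau^2)\,\mathrm d\Pi_\vartheta+O(|v|^3).$$
Under either hypothesis, there is therefore a constant $c>0$ such that, for every tangent vector $v$,
$$\langle R_vw,w\rangle=c\big(|\nabla_vw|^2+|v\beta|^2\big).\tag{7.3}$$

Taking $v=w$ gives $\nabla_ww=0$. The integral curves of $w$ are thus geodesics, defined for all times. Along them the symmetric operator $A=\nabla w$ satisfies the Riccati equation $A'+A^2+R_w=0$. By (7.3) and the symmetries of the curvature tensor, $R_w\ge0$. Hence
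$$(\operatorname{tr}A)'\le-|A|^2\le-(\operatorname{tr}A)^2/d .$$
A solution defined on the whole line must vanish, so $A=0$. Then $R(\cdot,\cdot)w=0$, and (7.3) shows that $\beta$ is constant. ∎
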